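# Exact asymptotics for the uniform error of gamma kernel estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the uniform error of the multivariate gamma kernel sample average on rectangles that may be fixed, expanding, or equal to the nonnegative orthant. The data are i.i.d. with a bounded design density, the target is twice continuously differentiable with decaying derivatives, and the response has a continuous second moment function and conditional tails of order at most $t^{-p}$, $p>2$. Suppose that the smoothing parameters tend to zero and the effective number of kernel windows diverges. Then the uniform error equals, up to a controlled remainder, the larger of an explicit deterministic level and the largest error that one observation can cause. No condition links the smoothing parameters to $p$. Under mild additional growth conditions, this representation holds almost surely and uniformly in the tuning parameters. We also find the exact worst-case order of the error, up to the boundary. It shows that the rate stated by Funke and Hirukawa (2025) needs an additional condition, and it identifies that condition.

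**Keywords** Boundary effect · Gamma kernel · Heavy tails · Law of the logarithm · Uniform convergence

## 1 Introduction

Incomes, insurance claims and similar variables are nonnegative, concentrate near zero and have long right tails. The gamma kernel of Chen (2000) is a standard tool for such data. The same features make its uniform error delicate. The variance grows toward the boundary, and a single large response can visibly move the estimate.

For $x,u\in\mathbb R_+^d$ and smoothing parameters $b=(b_1,\dots,b_d)$, the product gamma kernel is
$$K_{x,b}(u)=\prod_{j=1}^d\frac{u_j^{x_j/b_j}e^{-u_j/b_j}}{b_j^{x_j/b_j+1}\Gamma(x_j/b_j+1)}.$$
Let $X$ have density $f$, and put $m(x)=E(Y|X=x)$ and $g=mf$. Density and regression estimators are built from the sample average functional
$$\hat g(x)=\frac1n\sum_{i=1}^nY_iK_{x,b}(X_i).$$
Theorems 1 and 2 of Funke and Hirukawa (2025), hereafter FH, state that its uniform error on $\prod_j[\eta_j,\eta_j^{-1}]$ is
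$$O\Bigg(\sum_jb_j+\sqrt{\frac{\ln n}{n\sqrt{\prod_jb_j\eta_j}}}\Bigg)\tag{1}$$
in probability and almost surely, respectively. They assume $2+\delta$ moments of $Y$ and, among other things, $b_j=o(\eta_j^3)$.

This paper makes three contributions. First, we determine the error itself rather than a bound on it. Theorems 2 and 5, our main results, represent it as the maximum of two explicit terms, with the bias included. Exact constants and limit laws follow.

Second, we remove the restriction on $\eta_j$. Theorems 1 and 3 give matching upper and lower bounds for all $\eta_j\in[0,1/2]$.

Third, we show that (1) can fail under the assumptions of FH. We give a necessary and sufficient condition for it to hold in probability over our class of distributions.

Earlier uniform results for gamma kernels include Bouezmarni and Scaillet (2005) and Shi and Song (2016). FH follow the approach of Hansen (2008) and Hirukawa et al. (2022). Ouimet (2026) treats integrated losses for univariate density estimation.

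For standard kernels, Einmahl and Mason (2000) obtained the exact almost sure constant, and Varron and Van Keilegom (2011) made it uniform in the bandwidth. Both assume a lower bound on the bandwidth that makes single observations negligible.

The closest precedent for our representation is due to Giné et al. (2004). They approximate a weighted deviation of a kernel density estimator, in probability, by the maximum of a constant and the largest summand. Their large summands come from the sparse tails of the design. Ours occur where the data are dense and must be separated from the ordinary fluctuations at the same place. Mikosch and Yslas (2020) study related Gaussian and heavy-tailed regimes for maxima of independent random walks.

Our main tool is the Fuk–Nagaev inequality of Einmahl and Li (2008). The use of blocking for uniformity in the bandwidth, and of Poissonization for lower bounds, follows Einmahl and Mason (2000, 2005).

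Section 2 presents the weak and strong results, Section 3 applies them, and Section 4 concludes. The Appendix contains the proofs.

For vectors, $|\cdot|$ is the $\ell^1$ norm, and products, quotients and inequalities are taken coordinatewise. Partial derivatives are written $g_j^{(1)}$ and $g_{jj}^{(2)}$, and $\Psi$ is the digamma function. Positive constants $c,C$ may change from line to line. They depend only on $d$, $p$ and the law of $(Y,X)$, unless a subscript indicates otherwise.

## 2 Main results

### 2.1 Weak asymptotics of the uniform error

A *configuration* $\theta=(n,b,S)$ consists of a sample size $n$, a vector $b\in(0,1]^d$ and a rectangle
$$S=\mathbb R_+^d\cap\prod_{j=1}^d[\eta_j,\zeta_j],\qquad 0\le\eta_j\le\tfrac12,\quad 2\le\zeta_j\le\infty .$$
We study $\Delta=\sup_{x\in S}|\hat g(x)-g(x)|$ under the following conditions.

**Assumption 1** The $(Y_i,X_i)\in\mathbb R\times\mathbb R_+^d$ are i.i.d., and $f$ is bounded.

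**Assumption 2** The function $g$ is twice continuously differentiable on $\mathbb R_+^d$. For each $j$, both $g_j^{(1)}(x)$ and $x_jg_{jj}^{(2)}(x)$ tend to zero as $|x|\to\infty$.

**Assumption 3** For some $p>2$, $f(x)\Pr(|Y|>t\mid X=x)\le Ct^{-p}$ for all $x$ and all $t>0$.

**Assumption 4** The function $v(x)=E(Y^2|X=x)f(x)$ is continuous on $\mathbb R_+^d$.

Assumptions 1 and 3 make $g$ and $v$ bounded. The conditions of FH imply Assumptions 1–3 with $p=2+\delta$. For Assumption 2, note that their $g$ is integrable and has uniformly continuous derivatives up to order two, which therefore vanish at infinity. They also require $|x_jg^{(2)}_{jj}|\le Cx_j^{-1-\gamma}$ for some $\gamma>0$. Assumption 4 is additional and is needed only for exact asymptotics.

Put $s_j=\max(b_j,\eta_j)$ and define
$$R=\prod_j\sqrt{s_j/b_j},\qquad N=n\prod_j\sqrt{b_js_j},\qquad L=1+\ln R,$$
$$a=\sqrt{L/N},\qquad H=(NR)^{1/p}/N.$$
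Roughly, $R$ is the number of kernel windows near the lower corner of $S$, and $N$ is the number of observations in each of them.

**Theorem 1** *Under Assumptions 1–3, for every configuration and every $t>0$,*
$$\Pr(\Delta>C|b|+t)\le CRe^{-cNt^2}+C(H/t)^p.\tag{2}$$
*Consequently, $E\Delta\le C(|b|+a+H)$.*

To describe $\Delta$ exactly, we introduce the leading bias and variance,
$$B(x)=\sum_jb_jB_j(x),\qquad B_j(x)=g_j^{(1)}(x)+\tfrac12x_jg_{jj}^{(2)}(x),$$
$$\sigma^2(x)=\frac{v(x)}n\prod_j\frac{A(x_j/b_j)}{b_j},\qquad A(z)=\frac{\Gamma(2z+1)}{2^{2z+1}\Gamma(z+1)^2}.$$
The two competing terms are
$$G=\sup_{x\in S}\big\{|B(x)|+\sigma(x)\sqrt{2L}\big\},\qquad M=\max_{i\le n}\sup_{x\in S}\Big|B(x)+\frac{Y_iK_{x,b}(X_i)}n\Big|.$$
The remainder is measured on the scale $\lambda=|b|+a+H/L$.

**Theorem 2** *Under Assumptions 1–4, if $|b|\to0$ and $R\to\infty$, then*
$$\Delta=\max(G,M)+o_p(\lambda).$$

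The condition $R\to\infty$ means only that $\max_j\eta_j/b_j\to\infty$. The other coordinates may reach the boundary. The theorem also helps to show that no term in Theorem 1 can be reduced.

**Theorem 3** *Let $X$ have independent standard exponential coordinates. Let $Y=1+Y^\circ$, where $Y^\circ$ is symmetric, independent of $X$, and $\Pr(|Y^\circ|>t)=\min(1,t^{-p})$. Then Assumptions 1–4 hold, and there is $c>0$ such that*
$$\Pr\{\Delta\ge c(|b|+a+H)\}\ge c$$
*for every configuration with $N\ge1$ and $|b|\le c$.*

Under Assumption 4W of FH, eventually $s_j=\eta_j$, $N\ge1$ and $L\le1+\ln n$. By Theorems 1 and 3, the rate (1) then holds in probability for every law satisfying Assumptions 1–3 with a given $p$ if and only if
$$H=O\big(|b|+\sqrt{\ln n/N}\big).$$

This condition is not automatic. In Theorem 3, take $d=1$, $p=3$, $b=n^{-3/2}$ and $\eta=1/\ln n$. All assumptions of Theorems 1 and 2 of FH hold, with their $\delta=1/2$ and $\kappa=0.9$. Yet $H=n^{1/12}(\ln n)^{1/6}\to\infty$, so $\hat g$ is not even uniformly consistent. Their equation (14) applies Markov's inequality to a supremum using only pointwise expectations. Their strong version raises the truncation level without recomputing Bernstein's bound.

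We turn to limit laws. Put $c_G=\{2v(0)\}^{1/2}(4\pi)^{-d/4}$.

**Theorem 4** *Let Assumptions 1–4 hold and $|b|\to0$.*

*(i) Suppose that $N\ge1$, that $\eta_j\to0$ and $b_j/\eta_j\to0$ for all $j$, that $|b|=o(a+H)$, and that $H/(a+H)\to\vartheta\in[0,1]$. Suppose also that $t^pf(x)\Pr(|Y|>t|X=x)\to\chi$ as $(t,x)\to(\infty,0)$. Then*
$$\frac{\Delta}{a+H}\xrightarrow{d}\max\{(1-\vartheta)c_G,\ \vartheta c_H\Phi\},\qquad c_H=\frac{\chi^{1/p}}{(2\pi)^{d/2}}\Big(\frac2{p-2}\Big)^{d/p},$$
*where $\Pr(\Phi\le t)=\exp(-t^{-p})$ for $t>0$.*

*(ii) Suppose that $N_0=n\prod_jb_j\to\infty$ and that, for all $j$, $\eta_j/b_j\to z_j^0<\infty$, $\zeta_j\to\infty$ and $b_j\sqrt{N_0}\to\beta_j<\infty$. Put $B^\beta=\sum_j\beta_jB_j$. Then*
$$\sqrt{N_0}\,\Delta\xrightarrow{d}\max\Big\{\sup_{\mathbb R_+^d}|B^\beta|,\ \sup_{z\ge z^0}\big|B^\beta(0)+\sqrt{v(0)}\,W(z)\big|\Big\},$$
*where $W$ is the continuous centered Gaussian field with covariance $\int K_{z,\mathbf 1}K_{z',\mathbf 1}$ and $\mathbf 1=(1,\dots,1)$.*

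If $0<\vartheta<1$ and $v(0),\chi>0$, the limit in (i) has an atom at the deterministic level and a Fréchet tail above it.

### 2.2 Strong asymptotics of the uniform error

Put $H^*=H(\ln n)^{(2d+2)/p}$. The next theorem requires no monotonicity of the tuning parameters.

**Theorem 5** *(i) Under Assumptions 1–3, almost surely, for all large $n$ and all configurations of sample size $n$ with $N\ge1$,*
$$\Delta\le C\Big(|b|+\sqrt{(L+\ln\ln n)/N}+H^*\Big).$$

*(ii) Let Assumptions 1–4 hold, and let $\Theta_n$ be deterministic sets of configurations of sample size $n$ with $N\ge1$. If $\sup_{\Theta_n}|b|\to0$ and $\inf_{\Theta_n}L/\ln\ln n\to\infty$, then*
$$\sup_{\theta\in\Theta_n}\frac{|\Delta-\max(G,M)|}{\lambda}\to0\quad a.s.$$

*(iii) Under the conditions of (ii), along any sequence $\theta_n\in\Theta_n$ with $H^*=o(|b|+a)$, we have $\Delta=G+o(|b|+a)$ a.s. If also $\eta_j\to0$ and $b_j/\eta_j\to0$ for all $j$, then*
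$$G=\max\Big\{\sup_S|B|,\ |B(0)|+c_Ga\Big\}+o(|b|+a).\tag{3}$$

Part (ii) covers data-driven choices of $b$ and $S$ that almost surely lie in $\Theta_n$ for large $n$.

We close this section with optimal rates for $b_j=b$ and $\eta_j=\eta$. Both $a$ and $H$ decrease in $b$, so it suffices to balance each against $b$. If $n\eta^{d+2}\le1$, which includes the whole orthant, the minimum of $|b|+a+H$ has order $n^{-1/(d+2)}$. Otherwise it has order
$$\max\Bigg\{\Big(\frac{\ln(en\eta^{d+2})}{n\eta^{d/2}}\Big)^{\frac2{d+4}},\ \Big(\frac{(n\eta^d)^{1/p}}{n\eta^{d/2}}\Big)^{\frac2{d+2}}\Bigg\}.$$
For fixed $\eta>0$, this equals the rate $(\ln n/n)^{2/(d+4)}$ of Stone (1982) exactly when $p\ge2+d/2$. Chen and Christensen (2015) use the corresponding moment condition for series estimators.

## 3 Applications

### 3.1 Density estimation

Taking $Y\equiv1$ gives the density estimator $\hat f$, with $g=v=f$. Here the heavy-tail term is absent.

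**Theorem 6** *Let $Y\equiv1$, and let Assumptions 1 and 2 hold.*

*(i) For every configuration, $E\Delta\le C(|b|+a+a^2)$.*

*(ii) If $|b|\to0$, $R\to\infty$ and $N/L\to\infty$, then $\Delta=G+o_p(|b|+a)$. The remainder is $o(|b|+a)$ almost surely, uniformly over sets $\Theta_n$ as in Theorem 5(ii) for which $\inf_{\Theta_n}N/L\to\infty$.*

### 3.2 Regression estimation

Let $\hat m=\hat g/\hat f$ be the Nadaraya–Watson estimator.

**Theorem 7** *Let Assumptions 1–3 hold, with Assumption 2 also imposed on $f$. If $|b|+a=o(\inf_Sf)$, then*
$$\sup_{x\in S}\frac{f(x)\,|\hat m(x)-m(x)|}{1+|m(x)|}=O_p(|b|+a+H).$$

## 4 Conclusion

When the smoothing parameters vanish and the number of windows diverges, the uniform error of the gamma kernel average is governed by a deterministic level and by one extreme observation. The worst-case order $|b|+a+H$ remains valid up to the boundary.

Our remainders are additive. They identify the leading term only when that term is not itself of smaller order than $\lambda$. For example, if $v(0)=0$ and all $\eta_j\to0$, a finer normalization may be needed. Dependent data and local linear estimators are not treated here.

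## Appendix

### A.1 Proof of Theorem 1

We use five lemmata. The first three concern the kernel, the bias and concentration.

**Lemma 1** *Let $d=1$.*

*(i) $K_{x,b}(u)\le C\{b(x+b)\}^{-1/2}\exp\{-(\sqrt u-\sqrt x)^2/b\}$. For $x>0$, the factor before the exponential may be replaced by $(2\pi bx)^{-1/2}$. Moreover, $(2\pi bx)^{1/2}K_{x,b}(x)$ is bounded away from zero for $x\ge b$ and tends to one as $x/b\to\infty$.*

*(ii) $\int K_{x,b}^2=A(x/b)/b$. The function $(1+z)^{1/2}A(z)$ is positive and continuous on $[0,\infty)$, and it tends to $(4\pi)^{-1/2}$ as $z\to\infty$. Hence $\ln A(z)$ is uniformly continuous in $\ln(1+z)$.*

*(iii) $\sup_{x\ge0}\{b(x+b)\}^{1/2}\int(K_{x,b'}-K_{x,b})^2\to0$ as $b'/b\to1$.*

**Lemma 2** *Under Assumptions 1–3, $\sup_{\mathbb R_+^d}|E\hat g-g|\le C|b|$. Moreover, $\sup_{\mathbb R_+^d}|E\hat g-g-B|=o(|b|)$ as $|b|\to0$.*

**Lemma 3** (Einmahl and Li, 2008; Theorem 4 and (3.4) in the arXiv version) *Let $Z_i$ be finitely many independent centered random continuous functions on a compact metric space $T$. Let $\|\cdot\|$ be the supremum norm and $\Lambda=\sup_{y\in T}\sum_iEZ_i(y)^2$. For $\delta,t>0$,*
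$$\Pr\Big(\Big\|\sum Z_i\Big\|\ge2E\Big\|\sum Z_i\Big\|+t\Big)\le\exp\Big\{-\frac{t^2}{(2+\delta)\Lambda}\Big\}+\frac{C_\delta}{t^{2p}}\sum E\|Z_i\|^{2p}.$$
*If $\|Z_i\|\le z$ for all $i$, the last term may be replaced by $\exp\{-t/(C_\delta z)\}$.*

The other two lemmata need notation that is used throughout the Appendix.

*Neighbours.* Fix a configuration $\theta$. Another configuration $\theta'$ is a *neighbour* if $n'/n$, $b_j'/b_j$ and $s_j'/s_j$ all lie in $[1/2,2]$. Primes mark quantities computed from $\theta'$. The quantities $N',R',H',\lambda'$ are within constant factors of $N,R,H,\lambda$, and $|L'-L|\le C$.

*Cells.* For $k\in\{1,2,\dots\}^d$, let $I_k=\prod_j[b_j(k_j-1)^2,b_jk_j^2)$. Write $k(u)$ for the index of the cell containing $u$. Put
$$\kappa_j=\sqrt{s_j/b_j},\qquad\mathcal K=\{k:k_j\ge\kappa_j/2\text{ for all }j\},\qquad w_k=\prod_j\kappa_j/k_j.$$
Then $w_k\le2^d$ on $\mathcal K$. If $x\in S'$ for a neighbour $\theta'$, then $k(x)\in\mathcal K$, because $b_jk_j(x)^2\ge\max(x_j,b_j)\ge s_j/4$. From now on $k$ ranges over $\mathcal K$, while $l$ ranges over all cell indices.

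Let $T_k$ be the compact set of triples $(n',b',x)$ with $n'/n,\,b'_j/b_j\in[1/2,2]$ and $x$ in the closure of $I_k$. By Lemma 1(i), on $T_k$,
$$K_{x,b'}(u)/n'\le F_k(u)e^{-|k-k(u)|},\qquad F_k(u):=C(w_k/N)e^{-2|k-k(u)|}.\tag{4}$$
Also $n\operatorname{vol}(I_l)\le2^dn\prod_jb_jl_j\le2^d(N/w_k)e^{|k-l|}$. Hence, for fixed $q$,
$$n\int_{I_l}F_k^q\le C\Big(\frac{w_k}N\Big)^{q-1}e^{-|k-l|}\quad(q\ge1),\qquad\sum_kw_k^q\le CR\quad(q>1),\tag{5}$$
where the second bound follows by summing each coordinate separately.

*Truncation.* Let $F=\sup_kF_k$, so that $F\le C/N$. Given $\tau>0$, call an observation *large* if $|Y|F(X)>\tau$. Put $\hat Y=Y\mathbf 1\{\text{not large}\}$ and
$$\nu=(H/\tau)^p,\qquad\rho_k=nE\{|\hat Y|F_k(X)\}^{2p},$$
$$Z'(x)=\frac1{n'}\sum_{i\le n'}\big[\hat Y_iK_{x,b'}(X_i)-E\hat YK_{x,b'}(X)\big],\qquad U_k=\sup_{T_k}|Z'(x)|.$$

**Lemma 4** *Under Assumptions 1 and 3:*

*(i) $n\Pr(\text{large})\le C\nu$, $\ n\Pr(\text{large},X\in I_l)\le C\nu/R$, and $nE[|Y|F(X);\text{large}]\le C\tau\nu$.*

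*(ii) $nE[\{|Y|F_k(X)\}^q;\text{large}]\le C\tau^q\nu/R$ for $q=1,2$.*

*(iii) $\sum_k\rho_k\le C\tau^{2p}\nu$.*

**Lemma 5** *Under Assumptions 1 and 3, $EU_k\le C(w_k/N)^{1/2}$. For all $t,w>0$,*
$$\sum_{k:\,w_k\le w}\Pr(U_k>t)\le\frac{CR}{(Nt^2)^2}e^{-cNt^2/w}+C(\tau/t)^{2p}\nu.\tag{6}$$

#### A.1.1 Proof of Lemma 1

Put $z=x/b$ and $y=u/b$. Since $z\ln(y/z)\le2\sqrt{zy}-2z$,
$$y^ze^{-y}\le z^ze^{-z}e^{-(\sqrt y-\sqrt z)^2}.$$
The ratio $\Gamma(z+1)/(z^ze^{-z})$ is at least $\max\{c\sqrt{1+z},\sqrt{2\pi z}\}$ and is asymptotic to $\sqrt{2\pi z}$. This gives (i). Part (ii) follows by direct integration and Stirling's formula, as in Chen (2000).

For (iii), rescale so that $b=1$. By (i), it suffices to show that $\int|K_{x,b'}-K_{x,1}|\to0$ along any sequence with $b'\to1$ and $x\to x_0\in[0,\infty]$. If $x_0<\infty$, both densities converge pointwise on $(0,\infty)$ to $K_{x_0,1}$. If $x_0=\infty$, substitute $u=x+y\sqrt x$. By Stirling's formula, both rescaled densities converge pointwise to the standard normal density. Scheffé's lemma applies in both cases. □

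#### A.1.2 Proof of Lemma 2

The functions $g_j^{(1)}$ and $x_jg_{jj}^{(2)}$ are continuous and vanish at infinity. They are therefore bounded, and uniformly continuous in $(\sqrt{x_1},\dots,\sqrt{x_d})$. Let $\omega$ be a common bounded modulus of continuity.

Let $P_j$ denote smoothing in coordinate $j$ only. Fix the other coordinates and drop the index $j$. Write $\varphi$ for the resulting section of $g$, and put $r(u)=u\varphi^{(2)}(u)$. A variable $\xi$ with density $K_{x,b}$ has mean $\mu=x+b$, variance $b\mu$, and fourth central moment at most $9b^2\mu^2$. In particular, $E(\sqrt\xi-\sqrt x)^2\le4b$.

Taylor's formula at $\mu$ gives
$$E\varphi(\xi)-\varphi(x)=\varphi(\mu)-\varphi(x)+E\int_\mu^\xi\frac{\xi-u}u\,r(u)\,du.\tag{7}$$
Put $D=\int_\mu^\xi(\xi-u)u^{-1}du=\xi\ln(\xi/\mu)-\xi+\mu$. Then $0\le D\le(\xi-\mu)^2/\mu$, so (7) is bounded by $Cb$ in absolute value. Moreover,
$$ED=\mu\{\Psi(\mu/b+1)-\ln(\mu/b)\}=b\{1/2+O(b/\mu)\}.$$
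By the Cauchy–Schwarz inequality, replacing $r(u)$ by $r(x)$ in (7) costs at most
$$3b\big\{E\,\omega(|\sqrt\xi-\sqrt x|+\sqrt b)^2\big\}^{1/2}=o(b).$$
Since $r(0)=0$, we have $|r(x)|b/\mu\le\omega(\sqrt x)b/(x+b)=o(1)$ uniformly. Also $\varphi(\mu)-\varphi(x)=b\varphi^{(1)}(x)+o(b)$. Thus $P_jg-g=b_jB_j+o(b_j)$ uniformly.

Finally,
$$E\hat g-g=\sum_jP_1\cdots P_{j-1}(P_jg-g).$$
Each $P_i$ is a contraction in the supremum norm, and $P_iB_j\to B_j$ uniformly. Both claims follow. □

#### A.1.3 Proof of Lemma 4

Integrating the bound in Assumption 3 gives, for $y>0$ and $q=0,1,2$,
$$f(x)E\big(|Y|^q\mathbf 1\{|Y|>y\}\mid X=x\big)\le Cy^{q-p},$$
$$f(x)E\big(|Y|^{2p}\mathbf 1\{|Y|\le y\}\mid X=x\big)\le Cy^p.$$
We have $F^p\le\sum_kF_k^p$, $p-1>1$ and $H^p=RN^{1-p}$. So (5) yields
$$n\int F^p\le\sum_kn\int F_k^p\le CH^p,\qquad n\int_{I_l}F^p\le CH^p/R.$$
Taking $y=\tau/F$ proves (i). It also bounds the left side of (ii) by
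$$Cn\int F_k^q(F/\tau)^{p-q}\le CN^{1-q}(N\tau)^{q-p}=C\tau^q\nu/R.$$
Since $|\hat Y|\le\tau/F_k(X)$, we have $\rho_k\le C\tau^pn\int F_k^p$, which proves (iii). □

#### A.1.4 Proof of Lemma 5

On $(0,\infty)^d$, the functions $\ln K_{x,b'}(u)$ lie in the linear span of $1$, the $u_j$ and the $\ln u_j$. Hence the functions $\hat YK_{x,b'}(X)$ form a VC-subgraph class whose index is bounded in terms of $d$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18).

For such a class, the $L^2$ norm of the supremum of a centered sum of $2n$ i.i.d. terms is at most $C\sqrt n$ times the $L^2$ norm of an envelope (ibid., Theorems 2.6.7 and 2.14.1). Use the envelope $2n|Y|F_k(X)$, Doob's inequality in $n'$, and (5). This gives
$$EU_k^2\le CnE\{YF_k(X)\}^2\le Cw_k/N.$$
Lemma 3 now yields
$$\Pr(U_k>t)\le Ce^{-cNt^2/w_k}+C\rho_kt^{-2p},$$
the bound being trivial for $t\le4EU_k$. For $w_k\le w$ and $y>0$, we have $e^{-y/w_k}\le C(w_k/y)^2e^{-y/(2w)}$. Summing over $k$ with (5) and Lemma 4(iii) proves (6). □

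#### A.1.5 Proof of Theorem 1

Take $\tau=t$. We may assume $Nt^2\ge1$ and $\nu\le1$, since otherwise the bound below is trivial. Outside an event of probability at most $C\nu$, none of the first $2n$ observations is large. In that case Lemma 4(ii) gives $|\hat g'-E\hat g'|\le U_k+Ct$ on $I_k$.

Apply Lemma 2 and (6) with $w=2^d$, and then rescale $t$. This gives
$$\Pr\big(\Delta'>C|b|+t\text{ for some neighbour }\theta'\big)\le CRe^{-cNt^2}+C(H/t)^p,\tag{8}$$
which contains (2). Integrating the smaller of one and the right side bounds $E\Delta$. □

### A.2 Proof of Theorem 2

The theorem follows by taking $\theta'=\theta$ in the next result.

**Proposition 1** *Under Assumptions 1–4, for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, whenever $|b|\le c_\varepsilon$ and $R\ge1/c_\varepsilon$,*
$$\Pr\big(|\Delta'-\max(G',M')|>\varepsilon\lambda\text{ for some neighbour }\theta'\big)\le R^{-c_\varepsilon}.$$

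*Proof.* Fix $\varepsilon\in(0,1/4)$. It suffices to obtain the error $C\varepsilon\lambda$, with $C$ independent of $\varepsilon$. Limits are taken as $|b|+1/R\to0$ and are uniform in the rest of the configuration. Call an event *negligible* if its probability is at most $C_\varepsilon R^{-c_\varepsilon}$.

Take $\tau=\lambda R^{-\gamma}$, where $\gamma=\gamma(\varepsilon)\in(0,1/(4p))$ is chosen in Step 2. Since $a\le\lambda$ and $H\le L\lambda$,
$$N\lambda^2\ge L,\qquad\nu\le L^pR^{\gamma p},\qquad\lambda^{-2p}\sum_k\rho_k\le C(\tau/\lambda)^{2p}\nu\le CL^pR^{-\gamma p}.\tag{9}$$
On $T_k$ we have $\sigma'(x)^2\le Cw_k/N$. Thus $\sigma'(x)\sqrt{2L}\le C\lambda$, and replacing $L'$ by $L$ changes $G'$ by $o(\lambda)$.

We also have, uniformly in $k$ and on $T_k$,
$$\frac1{n'}E\{\hat YK_{x,b'}(X)\}^2=\sigma'(x)^2+o(\lambda^2/L).\tag{10}$$
Indeed, truncation changes the left side by at most $C\tau^2\nu/R=o(\lambda^2/L)$. The remaining error is at most
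$$C\frac{w_k}N\int|v(u)-v(x)|K_{x,b'}(u)\,du.$$
Fix $w>0$. If $w_k\le w$, this is at most $Cw/N$. If $w_k>w$, then $k_j\le2^d\kappa_j/w$, so that
$$x_j\le Cs_j/w^2\quad\text{for all }j.\tag{11}$$
On this bounded set the integral tends to zero uniformly, because $v$ is bounded and continuous. Since $w$ is arbitrary and $1/N\le\lambda^2/L$, (10) follows.

**Step 1. Upper bound for the truncated sum.** Put $h=\sigma'(x)\sqrt{2L}+\varepsilon\lambda$, which is continuous on $T_k$. For the process $Z'(x)/h$, (10) gives $\Lambda\le1/(2L)$ eventually. By Lemma 5, its expected supremum is at most $C/(\varepsilon\sqrt L)=o(1)$. Lemma 3 with $\delta=2\varepsilon$ and $t=1+\varepsilon$ yields
$$\Pr\Big(\sup_{T_k}|Z'|/h>1+2\varepsilon\Big)\le e^{-(1+\varepsilon)L}+C_\varepsilon\rho_k\lambda^{-2p}.$$
Sum this over the cells with $w_k>w$, of which there are at most $CR/w^2$ by (5). For the other cells use (6) with $t=\varepsilon\lambda$, choosing $w$ so small that $c\varepsilon^2/w\ge2$. By (9), outside a negligible event,
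$$|Z'(x)|\le\sigma'(x)\sqrt{2L}+C\varepsilon\lambda\quad\text{on every }T_k.\tag{12}$$

**Step 2. The large observations.** Say that observation $i\le2n$ *marks* the cell $k$ if it is large and $|k-k(X_i)|\le L$. Outside a negligible event, the first $2n$ observations have three properties.

(a) The cell indices of any two large observations are more than $10L$ apart.

(b) $e^{-L}\sum_{i\text{ large}}|Y_i|F(X_i)\le\tau$.

(c) $U_k\le\varepsilon\lambda$ for every marked cell $k$.

By Lemma 4(i), property (a) fails with probability at most $CL^d\nu^2/R$, and (b) fails with probability at most $C\nu/R$. Both bounds are negligible by (9).

For (c), delete the $i$th centered summand from $Z'$. This changes $U_k$ by at most $2\tau$ and makes it independent of observation $i$. A union bound over $i$ therefore gives
$$\Pr(k\text{ marked},\,U_k>\varepsilon\lambda)\le CL^d\frac\nu R\Pr(U_k>\varepsilon\lambda-4\tau).$$
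By (6) and (9), the sum over $k$ is eventually at most
$$C_\varepsilon L^{d+p}R^{\gamma p-c\varepsilon^2}+C_\varepsilon L^{d+2p}/R.$$
Here $c$ does not depend on $\gamma$. Choosing $\gamma p<c\varepsilon^2/2$ proves (c).

Now let $\theta'$ be a neighbour and $x\in S'$. Lemmas 2 and 4(ii) give
$$\hat g'(x)-g(x)=B'(x)+Z'(x)+\frac1{n'}\sum_{i\le n',\ i\text{ large}}Y_iK_{x,b'}(X_i)+o(\lambda).$$
By (4) and (b), the large observations that do not mark $k(x)$ contribute at most $\tau$ in total absolute value. By (a), at most one observation marks $k(x)$. Hence, if $k(x)$ is unmarked,
$$\hat g'(x)-g(x)=B'(x)+Z'(x)+o(\lambda).\tag{13}$$
If observation $i$ marks $k(x)$, then by (c),
$$\big|\hat g'(x)-g(x)-B'(x)-\mathbf 1\{i\le n'\}Y_iK_{x,b'}(X_i)/n'\big|\le C\varepsilon\lambda.\tag{14}$$
Relations (12)–(14) give $\Delta'\le\max(G',M')+C\varepsilon\lambda$.

Next take any $i\le n'$ and $x\in S'$. Either $i$ marks $k(x)$ and (14) applies, or $|Y_i|K_{x,b'}(X_i)/n'\le\tau$. Thus $M'\le\max(\Delta',G')+C\varepsilon\lambda$. It remains to prove that $\Delta'\ge G'-C\varepsilon\lambda$.

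**Step 3. Lower bound for the truncated sum.** Let $\iota=\iota(\varepsilon)\in(0,1/10)$ be small. Consider the boxes
$$Q=\prod_j[\iota q_js_j,\ \iota(q_j+1)s_j],\qquad q_j\in\mathbb N,\quad1\le q_j\le C\varepsilon^{-4}/\iota,$$
that lie in $S'$ for at least one neighbour. We claim that, outside a negligible event,
$$\max_{y\in Q}\{\pm Z'(y)\}\ge\min_{y\in Q}\sigma'(y)\sqrt{2L}-C\varepsilon\lambda\tag{15}$$
for all these boxes, both signs and all $(n',b')$.

Cover the range of $(n',b')$ by at most $C_\varepsilon$ closed pieces, in each of which all ratios to a fixed member $(n'',b'')$ lie in $[1-\iota,1+\iota]$. By Lemma 1(ii), $|\sigma'-\sigma''|\le\varepsilon\sigma''$ on a piece if $\iota$ is small. It suffices to treat one box, one sign and one piece. If $\min_Q\sigma''\sqrt{2L}\le\varepsilon\lambda$, then (15) follows from (12) at a minimizer. We therefore assume the contrary.

*Disjoint windows.* The $j$th edge of $Q$ meets at least $\max(1,c_\varepsilon\kappa_j)$ consecutive cell intervals. So $Q$ contains at least $c_\varepsilon R/L^d$ points whose cell indices are pairwise more than $2L$ apart. Select $J=\lceil R^{1-\varepsilon}\rceil$ of them, say $y_1,\dots,y_J$.

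The windows $O_r=\{u:|k(u)-k(y_r)|\le L\}$ are disjoint. Since $k_j(y_r)\le C_\varepsilon\kappa_j$ and $R\prod_jb_j\kappa_j=\prod_js_j\le1$,
$$\Pr\Big(X\in\bigcup_rO_r\Big)\le C_\varepsilon JL^{2d}\prod_jb_j\kappa_j\le C_\varepsilon L^{2d}R^{-\varepsilon}.\tag{16}$$
Define
$$\psi_{ir}=\frac{\hat Y_iK_{y_r,b''}(X_i)\mathbf 1\{X_i\in O_r\}}{n''},\qquad V_r=\sum_{i\le n''}(\psi_{ir}-E\psi_{ir}),\qquad\omega_r^2=n''E\psi_{1r}^2.$$
By (4) and (10), $\omega_r^2=\sigma''(y_r)^2+o(\lambda^2/L)$.

*Approximation over the piece.* The process $Z'(y_r)-V_r$, indexed by the piece, is a sum of independent centered terms. Its expected supremum is at most $CN^{-1/2}$, and the moment sum in Lemma 3 is at most $C\rho_{k(y_r)}$. Its variance is at most
$$\frac Cn\int(K_{y_r,b'}-K_{y_r,b''})^2+\frac{C(\iota+e^{-2L})}N.$$
Apply Lemma 1(iii) one coordinate at a time. For small $\iota$ and large $R$, this variance is at most $\varepsilon^2/(100N)$. By Lemma 3 with $\delta=1$ and $t=\varepsilon\lambda/2$,
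$$\Pr\big(\sup|Z'(y_r)-V_r|>\varepsilon\lambda\big)\le e^{-8L}+C_\varepsilon\rho_{k(y_r)}\lambda^{-2p}.$$
The cells $k(y_r)$ are distinct, so the union of these events over $r$ is negligible by (9).

*Poissonization.* The total variation distance between a binomial law and the Poisson law with the same mean is at most the success probability (Barbour and Hall, 1984). Apply this to the number of observations in $\bigcup_rO_r$. By (16), at negligible cost we may replace the $V_r$ by independent variables $\tilde V_r$ with
$$\ln Ee^{t\tilde V_r}=n''E(e^{t\psi_{1r}}-1-t\psi_{1r}).$$
We have $|\psi_{1r}|\le\tau$ and $\tau\sqrt L/\omega_r\le C\tau L/(\varepsilon\lambda)\to0$. Hence, for every real $t$,
$$L^{-1}\ln E\exp(t\sqrt L\,\tilde V_r/\omega_r)\to t^2/2.$$
By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $\tilde V_r/(\omega_r\sqrt L)$ satisfies a large deviation principle with speed $L$ and rate function $y^2/2$. This holds along any sequence of configurations and indices. Therefore, uniformly in $r$,
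$$\Pr\{\pm\tilde V_r>(1-\varepsilon)\omega_r\sqrt{2L}\}\ge R^{-(1-\varepsilon)^2-o(1)}.$$
The probability that none of these $J$ independent events occurs is at most $\exp(-R^{\varepsilon-\varepsilon^2-o(1)})$. This proves (15).

**Step 4. Completion.** Work outside the negligible events above. We show that, for every neighbour and every $x\in S'$,
$$\Delta'\ge|B'(x)|+\sigma'(x)\sqrt{2L}-C\varepsilon\lambda.\tag{17}$$
Call $x$ *active* if $\sigma'(x)\sqrt{2L}>C_*\varepsilon\lambda$, where $C_*$ exceeds the constant in (15) by three.

Let $x$ be active. Then $w_{k(x)}\ge c\varepsilon^2$, so $x_j\le C\varepsilon^{-4}s_j$ by (11). Each edge of $S'$ contains $[1/2,2]$. Hence some box $Q\subset S'$ from Step 3 satisfies $|y_j-x_j|\le2\iota s_j$ for all $y\in Q$ and all $j$.

Note that $x_j+b_j'\ge s_j/2$. If $\iota$ is small, Lemma 1(ii) and the continuity of $v$ and the $B_j$ therefore give
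$$|B'(y)-B'(x)|\le\varepsilon|b|,\qquad|\sigma'(y)-\sigma'(x)|\le\varepsilon N^{-1/2}\qquad(y\in Q).$$
Apply (15) with the sign of $B'(x)$. It provides $y\in Q$ with
$$\pm Z'(y)\ge\sigma'(x)\sqrt{2L}-(C_*-1)\varepsilon\lambda>\varepsilon\lambda.$$
By (c), the cell of $y$ is unmarked. Then (13) at $y$ gives (17).

Now let $x$ be inactive. If its cell is unmarked, put $y=x$. Otherwise choose $j$ with $\kappa_j\ge R^{1/d}$, so that $\sqrt{b_j}\le R^{-1/d}$. Obtain $y$ by shifting $\sqrt{x_j}$ by $\lceil3L\rceil\sqrt{b_j}=o(1)$, in a direction that keeps the point in $S'$. The distance from $k(y)$ to the cell of the marking observation lies in $[2L,5L]$. By (a), $k(y)$ is unmarked.

In both cases $B'(y)=B'(x)+o(|b|)$, by uniform continuity in the square-root coordinates. Moreover, $\Delta'\ge|B'(y)|-C\varepsilon\lambda$. For active $y$ this was just proved, and for inactive $y$ it follows from (12) and (13). Since $x$ is inactive, (17) follows.

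Taking the supremum over $x$ in (17) completes the proof. □

### A.3 Proof of Theorem 3

Here $f(x)=g(x)=e^{-|x|}$, and the assumptions are immediate. At $x=(1/2,\dots,1/2)\in S$, we have $B(x)=-\frac34e^{-d/2}|b|$ and $\operatorname{Var}\hat g(x)\le Ca^2$. If $|b|\ge C'(a+H)$ for a large constant $C'$, Lemma 2 and Chebyshev's inequality prove the claim. So assume that $|b|<C'(a+H)$.

Let $\hat g^\circ$ be the estimator computed from the $Y_i^\circ$, and put $\Delta^\circ=\sup_S|\hat g^\circ|$. The two processes $\hat f-f\pm\hat g^\circ$ have the same law. Hence $\Pr(\Delta\ge t)\ge\frac12\Pr(\Delta^\circ\ge t)$, and it suffices to bound $\Delta^\circ$ from below.

Suppose first that $H\ge a$. The box $\prod_j[s_j,2s_j]$ lies in $S$ and has probability at least $cNR/n$. Since $NR\ge1$, with probability at least $c$ some $X_i$ lies in this box and has $|Y_i^\circ|\ge(NR)^{1/p}$. For that $i$, Lemma 1(i) gives $|Y_i^\circ|K_{X_i,b}(X_i)/n\ge cH$. Lévy's inequality states that $\Pr(\max_i\|Z_i\|>t)\le2\Pr(\|\sum_iZ_i\|>t)$ for independent symmetric summands. It gives $\Pr(\Delta^\circ\ge cH)\ge c$.

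Suppose next that $H<a$, so that $\lambda\le Ca$. For the law of $(Y^\circ,X)$, the point $s=(s_1,\dots,s_d)\in S$ has $\sigma^2(s)\ge c/N$. Thus $G\ge ca$. Proposition 1 with a small fixed $\varepsilon$ proves the claim when $R$ exceeds some constant $R_0$.

If $R\le R_0$, then $a\le CN^{-1/2}$. The centered variable $\sqrt N\hat g^\circ(s)$ has variance at least $c$. Fix $q\in(2,p)$. By Rosenthal's inequality and (5), its $q$th absolute moment is at most $C(1+N^{1-q/2})\le C$. The Paley–Zygmund inequality completes the proof. □

### A.4 Proof of Theorem 4

**Proof of (i)** By Lemma 1(ii), uniformly on $S$,
$$N\sigma^2(x)=\{1+o(1)\}\,v(x)\prod_j\Big(\frac{\eta_j}{4\pi x_j}\Big)^{1/2}.\tag{18}$$
Since $v$ is bounded and continuous at zero, $G=c_Ga+o(a)+O(|b|)$. Also $M=M_0+O(|b|)$, where
$$M_0=\max_{i\le n}|Y_i|K^*(X_i)/n,\qquad K^*=\sup_{x\in S}K_{x,b}.$$

Put $\phi_n(y)=NK^*(\eta y)/n$. In each coordinate, Lemma 1(i) gives, for $y'\ge1$,
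$$\sqrt{b\eta}\,K_{\eta y',b}(\eta y)\le(2\pi y')^{-1/2}\exp\{-(\eta/b)(\sqrt y-\sqrt{y'})^2\},$$
with asymptotic equality at $y'=y$. Hence $\phi_n(y)\le C\prod_j(1+y_j)^{-1/2}$, and almost everywhere
$$\phi_n(y)\to\phi(y)=\prod_j(2\pi y_j)^{-1/2}\mathbf 1\{y_j>1\}.$$
Since $n\prod_j\eta_j=NR\to\infty$, for each $t>0$,
$$n\Pr\{|Y|K^*(X)/n>tH\}=NR\int f(\eta y)\Pr\Big\{|Y|>\frac{t(NR)^{1/p}}{\phi_n(y)}\,\Big|\,X=\eta y\Big\}dy.$$
By Assumption 3 and dominated convergence, this tends to $\chi t^{-p}\int\phi^p=(c_H/t)^p$. Thus $M_0/H\xrightarrow{d}c_H\Phi$, and Theorem 2 gives (i).

**Proof of (ii)** Now $R$ is bounded and $N\asymp N_0$. Fix $r>\max_jz_j^0$. On $[0,r]^d$, the process $\sqrt{N_0}(\hat g-E\hat g)(bz)$ is the empirical process of the functions
$$\Big(\prod_jb_j\Big)^{-1/2}YK_{z,\mathbf 1}(X/b).$$
We check the conditions of the central limit theorem for classes that change with $n$ (van der Vaart and Wellner, 1996, Theorem 2.11.22).

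- The classes have bounded VC index, as in Lemma 5.
- They have the envelopes $C_r(\prod_jb_j)^{-1/2}|Y|e^{-|X/b|/2}$, whose second moments are bounded. For $q\in(2,p)$, the Lyapunov ratios are $O(N_0^{1-q/2})=o(1)$, which gives Lindeberg's condition.
- The second moments of increments are at most $C\int(K_{z,\mathbf 1}-K_{z',\mathbf 1})^2$, which tends to zero uniformly as $|z-z'|\to0$.
- The covariances tend to $v(0)\int K_{z,\mathbf 1}K_{z',\mathbf 1}$.

So the process converges weakly to $\sqrt{v(0)}W$ in $C([0,r]^d)$.

Let $S_r=S\setminus\prod_j[0,rb_j]$. For $x\in S_r$ we have $w_{k(x)}\le Cr^{-1/2}$. Take $\tau=t=\varepsilon N^{-1/2}$, so that $\nu=\varepsilon^{-p}RN^{1-p/2}\to0$. Lemmas 4 and 5 give
$$\limsup_n\Pr\Big(\sup_{S_r}|\hat g-E\hat g|>2\varepsilon N^{-1/2}\Big)\le C\varepsilon^{-4}e^{-c\varepsilon^2\sqrt r}.$$
By Lemma 2, $\sqrt{N_0}(E\hat g-g)\to B^\beta$ uniformly. Furthermore, $B^\beta(bz)\to B^\beta(0)$ uniformly on $[0,r]^d$, and $\sup_{S_r}|B^\beta|\to\sup_{\mathbb R_+^d}|B^\beta|$. Split $\Delta$ into the suprema over $S_r$ and $S\setminus S_r$. Letting $n\to\infty$ and then $r\to\infty$ proves (ii). The limit is finite by Theorem 1. □

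### A.5 Proof of Theorem 5

If $N\ge1$, then $n^{-2}\le b_j\le s_j\le1$. For each integer $r$, group the configurations with $2^r\le n<2^{r+1}$ according to the dyadic intervals containing the $b_j$ and the $s_j$. There are $O(r^{2d})$ groups. Choose a reference configuration in each nonempty group. Every member of the group is a neighbour of it.

For (i), apply (8) to each reference with $t=C\sqrt{(L+\ln\ln n)/N}+H^*$ and $C$ large. Each group has failure probability $O(r^{-2d-2})$, so the Borel–Cantelli lemma applies.

For (ii), form the groups from members of the sets $\Theta_n$ only, and apply Proposition 1. Since $\inf_{\Theta_n}L/\ln\ln n\to\infty$, we have $R^{-c_\varepsilon}\le r^{-2d-2}$ for large $r$. Apply the Borel–Cantelli lemma, and let $\varepsilon\downarrow0$ along a sequence.

For (iii), apply Lemma 4(i) with $\tau=H^*$ to each reference. Almost surely, for large $r$, no reference has a large observation among its first $2n$. Hence eventually
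$$M\le\sup_S|B|+CH^*\le G+CH^*,$$
and the first claim follows from (ii).

It remains to prove (3). By (18), $\sigma(x)\sqrt{2L}\le\{c_G+o(1)\}a$ on $S$, with equality at $x=\eta$. Outside any fixed neighbourhood of the origin, $\sigma(x)\sqrt{2L}=o(a)$ uniformly. Inside a small neighbourhood, $|B(x)-B(0)|/|b|$ is uniformly small. These three facts give (3). □

### A.6 Proof of Theorem 6

Take $\tau=\sup F\le C/N$. Then no observation is large, and all truncation errors vanish. The summands of $Z'$ on $T_k$ are bounded by $Cw_k/N$. We may therefore use the second form of Lemma 3 throughout. It replaces each term $\rho_kt^{-2p}$ by $e^{-cNt/w_k}$. As in Lemma 5,
$$\sum_ke^{-cNt/w_k}\le CR(Nt)^{-2}e^{-c'Nt}.\tag{19}$$
The argument of Section A.1.5 now gives
$$\Pr(\Delta>C|b|+t)\le CR\exp\{-cN\min(t,t^2)\}.$$
Integration proves (i).

For (ii), repeat the proof of Proposition 1 with $\lambda=|b|+a$ and with $N/L\to\infty$ added to the limit. No cell is marked, so (13) holds everywhere.

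The choice of $\tau$ entered Steps 1 and 3 in two further ways. First, it made the sums involving $\rho_k$ negligible. These are now replaced by (19) with $t=c_\varepsilon\lambda$, which is negligible because $N\lambda/L\ge\sqrt{N/L}\to\infty$. Second, it gave $\tau L/\lambda\to0$, which still holds because $\tau L/\lambda\le C\sqrt{L/N}$. Step 4 is unchanged.

Thus Proposition 1 holds with $G'$ in place of $\max(G',M')$, provided that also $N/L\ge1/c_\varepsilon$. This gives the weak statement. The grouping argument of Section A.5 gives the strong one. □

### A.7 Proof of Theorem 7

Since $f$ is bounded, $a\to0$. Theorem 6(i) then gives $\sup_S|\hat f-f|=O_p(|b|+a)$. Hence $\hat f\ge f/2$ on $S$ with probability tending to one. The result follows from Theorem 1 and the identity
$$\hat m-m=\frac{(\hat g-g)-m(\hat f-f)}{\hat f}.\qquad\square$$
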